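# Untied Autoencoders: Minimum Risk and Scaling Laws for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer autoencoder with an odd activation, such as the sign function, loses accuracy through both its width and its nonlinearity. For correlated Gaussian data, Shevchenko, Kögler, Hassani and Mondelli proved a water-filling lower bound for tied weights and conjectured that it holds without tying. We prove the conjecture and determine the minimum risk to within $O(\|\Sigma\|_{\rm op})$ for every covariance $\Sigma$, dimension and width. We then treat decaying spectra, where this additive error can exceed the risk itself. When the dimension is at least twice the width $n$, water-filling is tight within a factor $O(\log^2 n)$ for every spectrum, and within a constant factor for Lipschitz activations. For eigenvalues $j^{-\alpha}$, the minimum risk decays with exponent $\min\{\alpha-1,1\}$, and we obtain its exact constant for $1<\alpha<2$. Weight tying is not harmless in this regime. For activations with a cubic Hermite component, including the sign, the best tied network has exponent only $\min\{\alpha-1,1/2\}$.

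## 1 Introduction

A linear autoencoder of width $n$ has a simple optimum: it keeps the leading $n$ principal components and loses the variance of the others (Baldi and Hornik, 1989). A nonlinear activation adds a second loss, because each hidden unit carries a distortion along with its linear signal. The distortions of different units are correlated, and the encoder controls these correlations. Can a well-chosen decoder make them cancel, and what is the smallest risk that remains?

Let $x\sim\mathcal N(0,\Sigma)$ and consider

$$
\mathcal R_n=\inf_{a_i,w_i}\ \mathbb E\Big\|x-\sum_{i=1}^n a_i\,\varphi(w_i^\top x)\Big\|^2,
\qquad \operatorname{var}(w_i^\top x)=1. \tag{1}
$$

If the covariance of the distortions is replaced by its diagonal, the problem becomes linear coding with independent noise. Its value is

$$
\mathcal W_n=\min_{\operatorname{rank}M\le n}\Big\{\|\Sigma^{1/2}-M\|_F^2+\frac{\kappa}{n}\|M\|_*^2\Big\}, \tag{2}
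$$

where $\kappa$ is the distortion-to-signal ratio of $\varphi$. The minimizer is given by water-filling.

Shevchenko et al. (2023) solved the isotropic problem at every fixed ratio of width to dimension. For general $\Sigma$, they proved the water-filling lower bound under weight tying. In their Section 5 they state that they expect it "to hold also for general (not necessarily weight-tied) matrices."

We settle this question and then determine when the bound and the tying restriction are accurate. First, for every odd activation,

$$\mathcal W_n\le\mathcal R_n\le\mathcal W_n+170\kappa\|\Sigma\|_{\rm op}.$$

Second, we give multiplicative characterizations for arbitrary spectra in high dimension. The unrestricted optimum follows $\mathcal W_n$, whereas the tied optimum follows $\mathcal W_n+\operatorname{tr}(\Sigma)/\sqrt n$. Third, we derive the scaling laws for polynomially decaying eigenvalues, which show two transitions. For the sign activation and $\lambda_j\sim j^{-\alpha}$ they are as follows, with $K$ explicit.

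| Decay | Best network | Best tied network |
|---|---|---|
| $1<\alpha<3/2$ | $(K+o(1))\,n^{1-\alpha}$ | $(K+o(1))\,n^{1-\alpha}$ |
| $3/2\le\alpha<2$ | $(K+o(1))\,n^{1-\alpha}$ | $\Theta(n^{-1/2})$ |
| $\alpha\ge2$ | $n^{-1}$, up to logarithms | $\Theta(n^{-1/2})$ |

### 1.1 Related work

**Shallow nonlinear autoencoders.** Refinetti and Goldt (2022) study training dynamics with finitely many hidden units, and Cui and Zdeborová (2023) study denoising in a similar regime. Kögler et al. (2024) consider sparse sources and nonlinear decoders. We study the global optimum of (1) at arbitrary width.

**Linear coding with independent noise.** Water-filling solutions of this type are classical for vector channels (Lee and Petersen, 1976) and arise in dithered quantization (Shlezinger et al., 2019). Mianjy et al. (2018) show that (2) is the optimal loss of a linear network whose hidden units are masked independently with probability $\kappa/(1+\kappa)$. In these models the noise is uncorrelated by construction. In (1) it is a deterministic function of the input.

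**Closest results and borrowed tools.** The closest work is Shevchenko et al. (2023). Up to normalization by the dimension, (2) is their bound, which they match asymptotically for covariances with a fixed number of large eigenspaces. The version of our Lemma 3 with a trace in place of the nuclear norm is, in essence, the inequality behind their isotropic result. Passing to the nuclear norm is a short step, and it is what removes the tying restriction. Related rank–trace inequalities appear in Welch (1974), Vybíral (2020) and Khare (2021). Our untied construction combines Maurey's sampling argument (see Barron, 1993) with two classical numerical devices, Richardson extrapolation and antithetic pairs.

### 1.2 Notation

The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$. We put $\sigma_j=\sqrt{\lambda_j}$ and $S_j=\sigma_1+\dots+\sigma_j$. The orthonormal Hermite polynomials are $H_k$. Constants $c,C>0$ depend only on $\varphi$ unless stated otherwise. The symbol $\sim$ between sequences means that their ratio tends to one.

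## 2 Autoencoder risk and the water-filling benchmark

### 2.1 Source and network

**Assumption 1 (Gaussian source).** The vector $x$ is centered Gaussian in $\mathbb R^d$, or in $\ell^2$ when $d=\infty$. Every $\lambda_j$ is positive and $\operatorname{tr}\Sigma<\infty$.

We work in an eigenbasis $(e_j)$, so that $x_j=\sigma_jz_j$ with independent standard normal $z_j$. Then $w_i^\top x=b_i^\top z$ for the unit vector $b_i=\Sigma^{1/2}w_i$. Our constructions use finitely supported $b_i$, so the corresponding $w_i$ always exist.

**Assumption 2 (Odd nonlinear activation).** In Gaussian $L^2$, we have $\varphi=\sum_{k\text{ odd}}c_kH_k$ with $c_1>0$, and $\varphi$ is not linear.

Define

$$
\kappa=\frac1{c_1^2}\sum_{k\ge3}c_k^2,\qquad \kappa_3=\frac{c_3^2}{c_1^2},\qquad L=\sum_k kc_k^2\in(0,\infty].
$$

Every Lipschitz activation has $L<\infty$. The sign has $\kappa=\pi/2-1$, $\kappa_3=1/6$ and $L=\infty$. The normalization in (1) is no restriction for homogeneous activations. For other activations it fixes the scale at which the units operate.

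A network is *tied* if $a_i=\beta_ib_i$ with $\beta_i\ge0$. Tying thus refers to the whitened encoder, and each unit may have its own gain. Let $\mathcal R_n^{\rm tie}$ be the infimum in (1) over tied networks.

### 2.2 Linear signal and nonlinear distortion

For any network, put

$$
M=c_1\sum_i a_ib_i^\top,\qquad
N_k=\sum_{i,l}\langle a_i,a_l\rangle\langle b_i,b_l\rangle^k .
$$

**Proposition 1 (Risk decomposition).** The risk of the network equals

$$
\|\Sigma^{1/2}-M\|_F^2+\sum_{k\ge3}c_k^2N_k. \tag{3}
$$

This is the standard Hermite expansion. For a tied network and odd $k$, every off-diagonal term of $N_k$ is nonnegative and can be discarded in a lower bound. For an untied network these terms can be negative.

### 2.3 The benchmark in closed form

**Proposition 2 (Water-filling).** Let $\ell$ be the largest $j\le\min\{n,d\}$ for which $n\sigma_j>\kappa(S_j-j\sigma_j)$. A minimizer of (2) is $\operatorname{diag}(m^*)$, where

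$$
m_j^*=\Big(\sigma_j-\frac{\kappa S_\ell}{n+\kappa\ell}\Big)\mathbf 1\{j\le\ell\}\in[0,\sigma_j].
$$

Moreover,

$$
\mathcal W_n=\sum_{j>\ell}\lambda_j+\frac{\kappa S_\ell^2}{n+\kappa\ell},
\qquad \|m^*\|_1=\frac{nS_\ell}{n+\kappa\ell}. \tag{4}
$$

## 3 Why correlated distortions cannot beat water-filling

Assumptions 1 and 2 are in force throughout this section.

### 3.1 Every covariance: the minimum risk up to one eigenvalue

**Lemma 3 (Limit on cancellation).** For any vectors $a_1,\dots,a_n$, unit vectors $b_1,\dots,b_n$ and odd $k$,

$$N_k\ge\frac1n\Big\|\sum_i a_ib_i^\top\Big\|_*^2.$$

The right side is the smallest noise that independent units could produce while implementing the same linear map. No pattern of correlations does better, at any odd degree.

**Theorem 4 (Minimum risk).** For every $n\ge1$,

$$
\mathcal W_n\le\mathcal R_n\le\mathcal R_n^{\rm tie}\le\mathcal W_n+170\,\kappa\lambda_1 .
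$$

The first inequality is the conjectured bound. If $\lambda_1$ stays bounded, the theorem gives the minimum risk per coordinate up to $O(1/d)$, uniformly over widths and spectra.

The order of the additive term cannot be improved. For $\Sigma=I_d$, a sign network depends only on $z/\|z\|$. Its risk is therefore at least $\operatorname{var}\|z\|$, which tends to $1/2$ as $d\to\infty$. For each $d$, however, $\mathcal W_n\to0$ as $n\to\infty$.

### 3.2 Decaying spectra: tied and untied networks separate

For a fixed covariance, $\mathcal W_n$ tends to zero, and the upper bound in Theorem 4 does not describe the rate. The next two results have multiplicative error.

**Theorem 5 (Untied networks).** If $n\ge2$ and $d\ge2n$, then

$$\mathcal W_n\le\mathcal R_n\le C(\log n)^2\,\mathcal W_n .$$

If also $L<\infty$, then $\mathcal R_n\le C\,\mathcal W_n$.

**Theorem 6 (Tied networks).** If $c_3\ne0$ and $d\ge n$, then

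$$
c\Big(\mathcal W_n+\frac{\operatorname{tr}\Sigma}{\sqrt n}\Big)\le\mathcal R_n^{\rm tie}\le C\Big(\mathcal W_n+\frac{\operatorname{tr}\Sigma}{\sqrt n}\Big).
$$

In a tied network, units that share a strong direction produce cubic distortions that add coherently. An untied network can read that direction at several scales and combine the readings with opposite signs. Low-variance coordinates serve as dither, which keeps each preactivation at unit variance. The isotropic example above shows that Theorem 5 needs some condition on $d$.

### 3.3 Power laws: exponents and the exact constant

**Theorem 7 (Scaling laws).** Let $d=\infty$ and $\lambda_j\sim j^{-\alpha}$ with $\alpha>1$. Implicit constants here may depend on $\Sigma$ and $\varphi$.

1. If $\alpha<2$, then $\mathcal R_n\sim\mathcal W_n\sim Kn^{1-\alpha}$, where
$$
K=\frac{\zeta^{1-\alpha}}{\alpha-1}+\frac{4\kappa\,\zeta^{2-\alpha}}{(2-\alpha)^2(1+\kappa\zeta)},
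\qquad \zeta=\min\Big\{1,\frac{2-\alpha}{\kappa\alpha}\Big\}.
$$
2. If $\alpha\ge2$, then $\mathcal R_n=\Omega(1/n)$ and $\mathcal R_n=O((\log n)^4/n)$. If $\alpha>2$ and $L<\infty$, then $\mathcal R_n=\Theta(1/n)$.
3. If $\alpha<3/2$, then $\mathcal R_n^{\rm tie}\sim\mathcal R_n$. If $\alpha\ge3/2$ and $c_3\neq0$, then $\mathcal R_n^{\rm tie}=\Theta(n^{-1/2})$.

Rank-$n$ PCA has risk asymptotic to $n^{1-\alpha}/(\alpha-1)$. For $\alpha<2$, therefore, $n$ sign bits with a linear decoder come within a constant factor of $n$ real-valued principal components. For $\alpha>2$ they are polynomially worse.

## 4 Limits of the water-filling formula

The exact agreement in Theorem 7(1) fails for $\alpha>2$ whenever $c_3\ne0$.

**Proposition 8 (Fast decay).** Under Assumptions 1 and 2, if $\operatorname{tr}\Sigma^{1/2}<\infty$, then

$$\liminf_{n\to\infty}\frac{\mathcal R_n}{\mathcal W_n}\ge1+\frac{\kappa_3}{\kappa}.$$

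Oddness cannot be dropped from the lower bound. The next result applies, for example, to the centered ReLU.

**Proposition 9 (A quadratic component breaks the bound).** Let $\varphi=\sum_{k\ge1}c_kH_k$ in Gaussian $L^2$, with $c_1c_2\ne0$, and put $\kappa=c_1^{-2}\sum_{k\ge2}c_k^2$. There is $\theta<1$ such that, for every even $n=d$, some covariance with two fixed eigenvalues satisfies $\mathcal R_n\le\theta\,\mathcal W_n$.

## 5 Discussion

For odd activations, the independent-noise model gives a valid lower bound at every finite size. Tied networks attain it asymptotically when variance is spread over many directions. When variance is concentrated, only untied networks remain close to it, and the gap is polynomial in the width.

These results concern global optima of the population risk. They do not show that gradient methods find the untied constructions. Two finer questions also remain open: the exact asymptotics for $\alpha\ge2$, and whether the sign activation needs a logarithmic factor in Theorem 5.

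---

# Supplement

**Guide to the proofs.** Section A proves Propositions 1 and 2 and Lemma 3. Section B builds one tied and one untied network. Section C combines these to prove Theorems 4–7, and Section D proves Propositions 8 and 9.

We use four standard facts.

- **Hermite identities.** For unit vectors $b,b'$, we have $\mathbb E[H_k(b^\top z)H_{k'}(b'^\top z)]=\mathbf 1\{k=k'\}\langle b,b'\rangle^k$. For standard normal $\xi$ and $|r|\le1$, we have $\mathbb E_\xi H_k(ry+\sqrt{1-r^2}\,\xi)=r^kH_k(y)$.
- **Von Neumann's inequality.** The inner product of two matrices is at most the inner product of their decreasingly ordered singular values.
- **Bernstein's inequality.** A real polynomial $Q$ of degree at most $D$ satisfies $|Q'(0)|\le D\max_{[-1,1]}|Q|$.
- **Khintchine's inequality.** For independent uniform signs $\varepsilon_j$ and integers $s\ge1$, we have $\mathbb E(\sum_j\varepsilon_jp_j)^{2s}\le(2s-1)!!\,(\sum_jp_j^2)^s$.

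## A Risk decomposition and the cancellation bound

**Proof of Proposition 1.** The degree-one part of the network output is $Mz$. The remainder is $\sum_{k\ge3}c_k\sum_ia_iH_k(b_i^\top z)$. Different degrees are orthogonal, and $\mathbb E\|\sum_ia_iH_k(b_i^\top z)\|^2=N_k$. Since $x=\Sigma^{1/2}z$, this gives (3). ∎

**Proof of Proposition 2.** By von Neumann's inequality, (2) reduces to minimizing

$$\|\sigma-m\|_2^2+\frac\kappa n\|m\|_1^2$$

over nonnegative $m$ supported on the first $\min\{n,d\}$ coordinates. This problem is convex. On those coordinates its optimality conditions are $m_j=(\sigma_j-\mu)_+$, with $\mu=\kappa\|m\|_1/n$.

Thus $\mu$ is the root of the strictly increasing function

$$G(s)=s-\frac\kappa n\sum_{j\le\min\{n,d\}}(\sigma_j-s)_+ .$$

Coordinate $j$ is active exactly when $G(\sigma_j)>0$, which is the inequality defining $\ell$. Solving $\mu=\kappa(S_\ell-\ell\mu)/n$ gives $\mu=\kappa S_\ell/(n+\kappa\ell)$. The optimal value is $\sum_{j>\ell}\lambda_j+\ell\mu^2+n\mu^2/\kappa$, and (4) follows. ∎

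**Proof of Lemma 3.** Write $k=2s+1$ and define

$$
X=\sum_{i=1}^n\big(a_i\otimes b_i^{\otimes s}\big)\big(b_i\otimes b_i^{\otimes s}\big)^\top. \tag{5}
$$

Then $\operatorname{rank}X\le n$ and $\|X\|_F^2=N_k$. Let $\|Q\|_{\rm op}\le1$. Since each $b_i$ is a unit vector,

$$
\Big\langle Q,\sum_ia_ib_i^\top\Big\rangle=\langle Q\otimes I,X\rangle\le\|X\|_*\le\sqrt n\,\|X\|_F .
$$

The supremum of the left side over $Q$ is the nuclear norm. ∎

## B Two network constructions

For a nonzero, nonnegative, finitely supported vector $m$, write

$$\tau=\|m\|_1,\qquad p_j=m_j/\tau,\qquad \omega=\sum_jp_j^2\le1 .$$

### B.1 A tied network from a random frame

**Lemma B.1.** If $m$ is supported on the first $\min\{n,d\}$ coordinates, some tied network of width $n$ has risk at most

$$
\|\sigma-m\|_2^2+\frac{\kappa\tau^2}{n}+170\,\kappa\,\frac{\|m\|_2^4}{\tau^2}. \tag{6}
$$

**Proof.** Pad $p$ with zeros to length $n$ and let $D=\operatorname{diag}(p)$. Note that $\omega\ge1/n$. Let $u_1,\dots,u_n$ be a uniformly random orthonormal basis of $\mathbb R^n$, and set

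$$
v_i=D^{1/2}u_i,\qquad \beta_i=\|v_i\|^2,\qquad b_i=\frac{v_i}{\|v_i\|},\qquad a_i=\frac{\tau\beta_i}{c_1}\,b_i .
$$

These are well defined almost surely, and $M=\tau\sum_iv_iv_i^\top=\operatorname{diag}(m)$. Put $\rho_{il}=\langle b_i,b_l\rangle$. For odd $k\ge3$ we have $\rho_{il}^{k+1}\le\rho_{il}^4$. The distortion term in (3) is therefore at most $\kappa\tau^2\sum_{i,l}\beta_i\beta_l\rho_{il}^4$. It suffices to show that

$$
\mathbb E\sum_{i,l}\beta_i\beta_l\rho_{il}^4\le\frac1n+170\,\omega^2. \tag{7}
$$

*Diagonal terms.* For symmetric $A$,

$$\mathbb E(u_1^\top Au_1)^2=\frac{(\operatorname{tr}A)^2+2\operatorname{tr}A^2}{n(n+2)}.$$

Hence $\sum_i\mathbb E\beta_i^2=(1+2\omega)/(n+2)\le1/n+2\omega^2$. This proves (7) for $n=1$, so assume $n\ge2$.

*Off-diagonal terms.* Let $Y=u_1^\top Du_2$. Given $u_1$, the vector $u_2$ is uniform on the unit sphere of $u_1^\perp$. Therefore

$$
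\mathbb EY^4\le\frac{3\,\mathbb E\|Du_1\|^4}{n^2-1}\le\frac{9\omega^2}{(n^2-1)n(n+2)}\le\frac{9\omega^2}{n^4}.
$$

The matrix $D_0=D-I/n$ has zero trace and $\operatorname{tr}D_0^2\le\omega$. Let $g$ be standard Gaussian in $\mathbb R^n$. Its length and direction are independent, and $\mathbb E\|g\|^8\ge n^4$. Thus

$$
\mathbb E(n\beta_1-1)^4\le\mathbb E(g^\top D_0g)^4=48\operatorname{tr}D_0^4+12(\operatorname{tr}D_0^2)^2\le60\,\omega^2 .
$$

By Markov's inequality, the event $\mathcal B=\{\min(\beta_1,\beta_2)<1/(2n)\}$ has probability at most $1920\,\omega^2$.

The quantity $\beta_1\beta_2\rho_{12}^4=Y^4/(\beta_1\beta_2)$ is always at most $Y^2$. Outside $\mathcal B$ it is at most $4n^2Y^4$. By Cauchy–Schwarz,

$$
\mathbb E\,\beta_1\beta_2\rho_{12}^4\le4n^2\,\mathbb EY^4+\sqrt{\mathbb EY^4\,\mathbb P(\mathcal B)}\le\frac{168\,\omega^2}{n^2}.
$$

Summing over pairs and adding the diagonal terms proves (7). ∎

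### B.2 An untied network from extrapolation

**Lemma B.2.** Let $n\ge2$, let $m$ be supported on $\{1,\dots,h\}$, and suppose $d\ge h+\lfloor n/2\rfloor$. For every integer $q\ge1$ and every $t\in(0,1]$, there is a network $F$ of width at most $n$, with output in $\operatorname{span}(e_1,\dots,e_h)$, such that

$$
\mathbb E\|\operatorname{diag}(m)z-F\|^2\le Cq^2\tau^2\Big[\frac{\min\{t^{-2},L\}}{n}+t^{4q}\min\{1,(2q+1)\omega\}^{q+1}\Big]. \tag{8}
$$

**Proof.** *Extrapolation weights.* Every odd polynomial $Q$ of degree at most $2q-1$ satisfies $|Q'(0)|\le(2q-1)\max_{[0,1]}|Q|$. By finite-dimensional separation, the functional $Q\mapsto Q'(0)/(2q-1)$ lies in the convex hull of the signed evaluations at points of $[0,1]$. So there are finitely many nodes $\theta_s\in[0,1]$ and real weights $\gamma_s$ with

$$
\sum_s\gamma_s\theta_s^k=\mathbf 1\{k=1\}\quad(k=1,3,\dots,2q-1),\qquad
\Gamma:=\sum_s|\gamma_s|\le2q-1 .
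$$

*Construction.* Let $n'=\lfloor n/2\rfloor\ge n/3$. Independently for each $i\le n'$, draw an index $s_i$ with $\mathbb P(s_i=s)=|\gamma_s|/\Gamma$. Also draw a unit vector $u_i=\sum_{j\le h}\varepsilon_{ij}\sqrt{p_j}\,e_j$ with independent uniform signs. Set

$$
r_i=t\theta_{s_i},\qquad b_i^\pm=r_iu_i\pm\sqrt{1-r_i^2}\,e_{h+i},
$$

$$
F_i=\frac{\tau\Gamma\operatorname{sign}(\gamma_{s_i})}{c_1t}\;u_i\;\frac{\varphi(z^\top b_i^+)+\varphi(z^\top b_i^-)}2,
\qquad F=\frac1{n'}\sum_{i\le n'}F_i .
$$

This network has $2n'$ units. Expectations below run over both $z$ and the random weights. Given $z_1,\dots,z_h$, the $F_i$ are independent and identically distributed. If $\bar F$ is their conditional mean, then

$$
\mathbb E\|\operatorname{diag}(m)z-F\|^2\le\mathbb E\|\operatorname{diag}(m)z-\bar F\|^2+\frac{\mathbb E\|F_1\|^2}{n'}. \tag{9}
$$

*Bias.* Averaging over $z_{h+1}$ and $s_1$ gives

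$$
\bar F=\frac\tau{c_1}\sum_{k\text{ odd}}c_k\pi_k\,\mathbb E_u[uH_k(u^\top z)],\qquad
\pi_k=t^{k-1}\sum_s\gamma_s\theta_s^k ,
$$

where $u$ has the law of $u_1$. The term $k=1$ equals $\operatorname{diag}(m)z$, and the terms $3\le k\le2q-1$ vanish.

For odd $k\ge2q+1$ we have $|\pi_k|\le\Gamma t^{2q}$. With $u'$ an independent copy of $u$, we also have

$$
\mathbb E_z\big\|\mathbb E_u[uH_k(u^\top z)]\big\|^2=\mathbb E\langle u,u'\rangle^{k+1}\le\mathbb E\langle u,u'\rangle^{2q+2}\le\min\{1,(2q+1)\omega\}^{q+1}.
$$

The last step uses $|\langle u,u'\rangle|\le1$ and Khintchine's inequality. Since different degrees are orthogonal, the first term in (9) is at most

$$\kappa\tau^2\Gamma^2t^{4q}\min\{1,(2q+1)\omega\}^{q+1}.$$

*Variance.* Given $r_1=r$, we have $\langle b_1^+,b_1^-\rangle=2r^2-1$. As only odd degrees occur,

$$
\mathbb E_z\Big(\frac{\varphi(z^\top b_1^+)+\varphi(z^\top b_1^-)}2\Big)^2=\frac12\sum_kc_k^2\big\{1-(1-2r^2)^k\big\}\le\min\Big\{\sum_kc_k^2,\ r^2L\Big\}.
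$$

Because $r\le t$, it follows that $\mathbb E\|F_1\|^2\le C\tau^2\Gamma^2\min\{t^{-2},L\}$.

Substituting both estimates into (9) proves (8) on average over the weights, and hence for some realization. ∎

## C Proofs of the main risk results

### C.1 Bounds for arbitrary spectra

**Proof of Theorem 4.** By Proposition 1 and Lemma 3, every network has risk at least

$$\|\Sigma^{1/2}-M\|_F^2+\frac\kappa n\|M\|_*^2.$$

Since $\operatorname{rank}M\le n$, this is at least $\mathcal W_n$. For the upper bound, apply Lemma B.1 to $m^*$ and use $\|m^*\|_2^2\le\sigma_1\|m^*\|_1$. ∎

**Proof of Theorem 5.** Apply Lemma B.2 with $m=m^*$, $h=n$, $t=1/2$ and $q=\lceil\log_2n\rceil$. The right side of (8) is at most $C(\log n)^2\tau^2/n$. Since $\kappa>0$,

$$
\mathcal R_n\le2\|\sigma-m^*\|_2^2+2C(\log n)^2\frac{\tau^2}n\le C'(\log n)^2\,\mathcal W_n .
$$

If $L<\infty$, take $q=1$ and $t=n^{-1/4}$ instead. The right side of (8) is then at most $C\tau^2/n$. ∎

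**Proof of Theorem 6.** *Lower bound.* Let $a_i=\beta_ib_i$ with $\beta_i\ge0$. Put $B=\sum_i\beta_i$ and $\rho_{il}=\langle b_i,b_l\rangle$, so that $N_3=\sum_{i,l}\beta_i\beta_l\rho_{il}^4$. The diagonal terms alone give $N_3\ge B^2/n$. Combining this with Cauchy–Schwarz,

$$
nN_3^2\ge B^2N_3\ge\Big(\sum_{i,l}\beta_i\beta_l\rho_{il}^2\Big)^2=\frac{\|M\|_F^4}{c_1^4}.
$$

Every $N_k$ is nonnegative, so by (3) the risk is at least

$$
\min_M\Big\{\|\Sigma^{1/2}-M\|_F^2+\frac{\kappa_3}{\sqrt n}\|M\|_F^2\Big\}=\frac{\kappa_3\operatorname{tr}\Sigma}{\kappa_3+\sqrt n}.
$$

Averaging this with the bound $\mathcal W_n$ from Theorem 4 proves the first inequality.

*Upper bound.* Let $\tau_0=n^{1/4}\sqrt{\operatorname{tr}\Sigma}$. Obtain $m$ from $m^*$ by adding $\tau_0/n$ to each of the first $n$ coordinates. The first two terms of (6) total at most $2\mathcal W_n+2(1+\kappa)\operatorname{tr}(\Sigma)/\sqrt n$. Also $\|m\|_2^2\le4\operatorname{tr}\Sigma$ and $\tau\ge\tau_0$, so $\|m\|_2^4/\tau^2\le16\operatorname{tr}(\Sigma)/\sqrt n$. Lemma B.1 completes the proof. ∎

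### C.2 Power-law spectra

**Proof of Theorem 7.** *Part 1.* For $1<\alpha<2$,

$$
S_j\sim\frac{2j^{1-\alpha/2}}{2-\alpha},\qquad
\frac{S_j}{\sigma_j}-j\sim\frac{\alpha j}{2-\alpha},\qquad
\sum_{i>j}\lambda_i\sim\frac{j^{1-\alpha}}{\alpha-1}.
$$

The definition of $\ell$ gives $\ell/n\to\zeta$, and (4) then gives $\mathcal W_n\sim Kn^{1-\alpha}$. Theorem 4 supplies the lower bound on $\mathcal R_n$.

For the upper bound, fix an integer $q>(\alpha-1)/(2-\alpha)$ and a number $\delta\in(0,1)$. Put

$$\eta=\delta^{1-\alpha/2},\qquad h=\lfloor\delta n\rfloor,\qquad n_1=\lfloor\eta n\rfloor .$$

Reconstruct the first $h$ coordinates by Lemma B.2, using $n_1$ units, $m=(\sigma_1,\dots,\sigma_h)$ and $t=1$. Here $\tau=S_h\sim2\eta n^{1-\alpha/2}/(2-\alpha)$ and $\omega\le\operatorname{tr}(\Sigma)/\tau^2$. The error on these coordinates is at most

$$
\frac{Cq^2\tau^2}{n_1}+O(\tau^{-2q})\le\{C_1\eta+o(1)\}\,n^{1-\alpha},
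$$

where $C_1$ does not depend on $\delta$. The choice of $q$ makes the second term $o(n^{1-\alpha})$.

Reconstruct the remaining coordinates with $n-n_1$ units, by applying Theorem 4 to $(x_j)_{j>h}$. Restricting a diagonal minimizer of (2) to these coordinates cannot increase its objective. Their error is therefore at most $\mathcal W_{n-n_1}+170\kappa\lambda_{h+1}$, and $\lambda_{h+1}=o(n^{1-\alpha})$.

The two errors lie in orthogonal output subspaces, so their squared norms add even though the networks share inputs. Hence

$$\limsup_{n\to\infty} n^{\alpha-1}\mathcal R_n\le K(1-\eta)^{1-\alpha}+C_1\eta .$$

Letting $\delta\downarrow0$ proves Part 1.

*Part 2.* Keeping only the first singular value in (2) gives a lower bound. Taking $M=\operatorname{diag}(\sigma_1,\dots,\sigma_n,0,\dots)$ gives an upper bound. Thus

$$
\frac{\kappa\lambda_1}{n+\kappa}\le\mathcal W_n\le\sum_{j>n}\lambda_j+\frac{\kappa S_n^2}{n}. \tag{10}
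$$

The right side is $O((\log n)^2/n)$ for $\alpha=2$ and $O(1/n)$ for $\alpha>2$. Now apply Theorem 5.

*Part 3.* For $\alpha<3/2$, equation (4) gives $\|m^*\|_1\ge S_\ell/(1+\kappa)=\Omega(n^{1-\alpha/2})$. At $m=m^*$, the last term of (6) is therefore $O(n^{\alpha-2})=o(n^{1-\alpha})$. Hence $\mathcal R_n^{\rm tie}\sim\mathcal W_n\sim\mathcal R_n$. For $\alpha\ge3/2$ we have $\mathcal W_n=O(n^{-1/2})$, and Theorem 6 applies. ∎

## D Proofs of the boundary results

**Proof of Proposition 8.** Let $S=\operatorname{tr}\Sigma^{1/2}$, and set $\sigma_j=0$ for $j>d$. Since $\sigma_n\le S/n$, we have $\sum_{j>n}\lambda_j\le\sigma_n\sum_{j>n}\sigma_j=o(1/n)$. Inequality (10) holds for every $\Sigma$, so $\limsup n\mathcal W_n\le\kappa S^2$. It remains to prove that

$$\liminf_{n\to\infty} n\mathcal R_n\ge(\kappa+\kappa_3)S^2 .$$

It suffices to consider networks of risk $O(1/n)$ along a subsequence of widths. For such networks, (3) gives $\|M-\Sigma^{1/2}\|_F\to0$. Fix a finite $h\le d$ and let $P$ project onto the first $h$ coordinates. Then $\operatorname{tr}(PM)\to S_h$.

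Take $X$ from (5) with $k=3$. Let $Z=P\otimes(I-P)$, and let $\Pi$ project onto symmetric two-tensors. We have $X=X\Pi$. We also have $Z\Pi Z=Z/2$, so $\|Z\Pi\|_{\rm op}\le1/\sqrt2$. Consequently,

$$
\frac{|\operatorname{tr}(PM)|}{c_1}=|\langle P\otimes P,X\rangle+\langle Z\Pi,X\rangle|\le\big(h+\sqrt{n/2}\big)\sqrt{N_3}.
$$

It follows that $\liminf nN_3\ge2S_h^2/c_1^2$. For all other odd $k$, Lemma 3 gives $nN_k\ge\operatorname{tr}(PM)^2/c_1^2$. By (3), the lower limit of $n$ times the risk is at least $(\kappa+\kappa_3)S_h^2$. Let $h$ increase to $d$. ∎

**Proof of Proposition 9.** Let $g(\rho)=\sum_{k\ge2}c_k^2\rho^k$. Since $c_2\ne0$, there is $\rho\in(-1,0)$ with $\psi=g(\rho)/g(1)\in(0,1)$. In two dimensions take

$$b_\pm=\Big(\pm\sqrt{(1-\rho)/2},\ \sqrt{(1+\rho)/2}\Big),\qquad\text{so that }\langle b_+,b_-\rangle=\rho.$$

Write $\varphi_\pm=\varphi(b_\pm^\top z)$. Then

$$
y_1=\frac{\varphi_+-\varphi_-}{\sqrt2}=c_1\sqrt{1-\rho}\,z_1+\nu_1,\qquad
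y_2=\frac{\varphi_++\varphi_-}{\sqrt2}=c_1\sqrt{1+\rho}\,z_2+\nu_2 .
$$

The residuals $\nu_1,\nu_2$ are uncorrelated with $z$ and have variances $g(1)(1-\psi)$ and $g(1)(1+\psi)$. The signal-to-noise ratios are

$$
s_1=\frac{1-\rho}{\kappa(1-\psi)},\qquad s_2=\frac{1+\rho}{\kappa(1+\psi)},
$$

and they satisfy

$$
s_1+s_2=\frac{2(1-\rho\psi)}{\kappa(1-\psi^2)}>\frac2\kappa .
$$

Choose $\sigma_j=1+s_j$ and put $S=\sigma_1+\sigma_2>2+2/\kappa$. The best multiple of $y_j$ estimates $x_j$ with error $\sigma_j^2/(1+s_j)=\sigma_j$. Taking $n/2$ independent copies of this source and network gives $\mathcal R_n\le nS/2$.

On the other hand, von Neumann's inequality and Cauchy–Schwarz give

$$
\mathcal W_n\ge\min_{\tau\ge0}\frac{(nS/2-\tau)^2+\kappa\tau^2}{n}=\frac{nS}{2}\cdot\frac{S}{2+2/\kappa}.
$$

The claim holds with $\theta=(2+2/\kappa)/S<1$. ∎
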